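# Exact Asymptotics and Inference for Sparse Reduced-Rank Regression with Many Responses and an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse reduced-rank regression estimates a few latent factors and selects the predictors that form them by minimizing a nonconvex criterion. Its existing theory gives consistency and rates. We determine the exact behavior of the global minimizer when the responses are so numerous that the factor loadings are not estimated consistently. The design is arbitrary and the fitted rank $r$ is any fixed number. If a stability index is below one, the estimator is equivalent to a convex group lasso applied to $r$ pseudo-responses with independent Gaussian errors. If the index exceeds one, this description is false. The equivalence gives the exact prediction error, and the pseudo-responses can be computed from the data. For well-conditioned designs we also obtain exact selection error rates and confidence regions.

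KEYWORDS: Gaussian comparison, group lasso, proportional asymptotics, reduced-rank regression, variable selection

## 1. INTRODUCTION

Genomic and imaging studies often record more responses than they have subjects. The sparse reduced-rank regression (SRRR) of Chen & Huang (2012) is a standard tool for such data. It explains the responses through $r$ factors and uses a group lasso penalty to decide which predictors enter them. Chen & Huang proved consistency of a local minimizer with the numbers of predictors and responses fixed, and left growing dimensions open. Their simulations compare prediction error, sensitivity and specificity, which rates of convergence do not determine.

We ask what the SRRR estimator does exactly when there are many responses. The difficulty is that the loadings $\hat A$ are fitted to the same noise as the coefficients $\hat B$, so the reduced responses $Y\hat A$ do not follow a linear model. We show that one $r\times r$ matrix $\Lambda$ accounts for all of this overfitting:
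$$Y\hat A-X\hat B\Lambda\;\approx\;XC_*\hat A+G,$$
where $C_*$ is the true coefficient matrix and $G$ has independent Gaussian entries.

The matrix $\Lambda$ and a stability index $\kappa$ are defined through a convex problem with $r$ responses (Section 2). We study the geometry of the noise (Section 3) and prove that the representation holds when $\kappa<1$ and fails when $\kappa>1$ (Section 4). We then estimate $\Lambda$ and derive consequences for inference and selection (Section 5). Both phases occur, and the stable one includes signals too weak for ordinary reduced-rank regression (Section 6).

High-dimensional theory for SRRR consists of oracle inequalities, minimax rates and selection consistency (Bunea, She & Wegkamp 2012; He & Huang 2016; She 2017; Ma, Ma & Sun 2020). Exact limits are known without the penalty (Benaych-Georges & Nadakuditi 2012). For nonconvex problems, the closest results are those of Montanari & Richard (2016) and Vilucchio et al. (2025), who match the comparison bound of Gordon (1985) with a message passing construction. They treat a vector parameter and a separable criterion. Vilucchio et al. prove that a condition of de Almeida & Thouless (1978) type is sufficient; its necessity is there a prediction from physics. Asymptotic matrix versions of Gordon's inequality appeared recently (arXiv:2612.20278; arXiv:2612.44434). Our parameter is a matrix, a general design makes the criterion nonseparable, and we prove both directions of the threshold.

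## 2. THE ESTIMATOR AND A REFERENCE PROBLEM

### 2.1 Model and assumptions

Call a matrix *standard Gaussian* if its entries are independent $N(0,1)$. We observe $Y=XC_*+E$, where $X$ is a fixed $n\times p$ matrix and $E$ is $n\times q$ standard Gaussian. SRRR solves
$$\min_{A,B}\ \tfrac12\|Y-XBA^T\|^2+\sum_{i=1}^p\lambda_i\|B^i\|\quad\text{s.t.}\quad A^TA=I_r,\tag{1}$$
where $B^i$ is the $i$th row of $B$ and the weights $\lambda_i\ge0$ are deterministic. We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms.

Only the projection of $Y$ on the column space of $X$ matters. We use coordinates in that space, so that $X$ and $Y$ have $m=\operatorname{rank}(X)$ rows. Put
$$J(U)=\min\Big\{\sum_i\lambda_i\|B^i\|:XB=U\Big\},\qquad L(A,U)=\langle U,YA\rangle-\tfrac12\|U\|^2-J(U).$$
Problem (1) is the maximization of $L$, with $U=XB$ and, here and below, $A^TA=I$. An *approximate solution* is a pair with $L(\hat A,\hat U)\ge\max L-o_P(q)$.

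Let $V$ be $q\times r_0$ with orthonormal columns whose span contains the rows of $C_*$, and let $M=XC_*V$. The *overlap* of $A$ is $R=V^TA$. It satisfies $\|R\|_{op}\le1$, and we call it *interior* if $\|R\|_{op}<1$. Write $\Gamma=I-R^TR$.

We let $q\to\infty$ with $r$ and $r_0$ fixed, not necessarily equal. Everything else may depend on $q$. Throughout, we assume the following for some constant $K$.

**C1.** $m\le Kq$ and $\|M\|^2\le Kq$.

**C2.** The single-response lasso with weights $\lambda_i$, fitted to pure noise $g\sim N(0,I_m)$, satisfies $\mathbb E\|X\hat\beta\|^2\ge q/K$.

C1 says that the signal is at most a constant multiple of the noise in operator norm. C2 says that the penalty does not remove essentially all of the noise. It holds if $X$ has unit columns, $\|X\|_{op}$ and the $\lambda_i$ are bounded, and $p/q$ is bounded below. Indeed, testing the lasso on a sign vector gives $\|X\hat\beta\|\ge\sum_i(|X_i^Tg|-\lambda_i)_+/(\sqrt p\,\|X\|_{op})$. No eigenvalue or sparsity condition is assumed.

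The constants $c$ and $K_1$ depend only on $K,r,r_0$ and may change from line to line.

### 2.2 A convex problem with $r$ responses

For an $m\times r$ matrix $W$ and a symmetric matrix $0\preceq\Lambda\prec I$, define
$$F_\Lambda(W)=\max_U\big\{\langle U,W\rangle-\tfrac12\operatorname{tr}U(I-\Lambda)U^T-J(U)\big\}.\tag{2}$$
The maximizer $\eta_\Lambda(W)=\nabla F_\Lambda(W)$ is the fit of a weighted group lasso. It vanishes at $W=0$ and is $(1-\|\Lambda\|_{op})^{-1}$-Lipschitz. With $G$ an $m\times r$ standard Gaussian matrix, put
$$\Phi(R)=\inf_{0\prec\Lambda\prec I}\mathcal P(R,\Lambda),\qquad\mathcal P(R,\Lambda)=\frac1q\,\mathbb EF_\Lambda(MR+G)+\frac12\operatorname{tr}(\Lambda^{-1}\Gamma).\tag{3}$$
All proofs are given in the Appendix.

**Lemma 1** *We have $|\Phi(R)-\Phi(R')|\le K_1\|R-R'\|^{1/2}$. For interior $R$, the infimum in (3) is attained at a unique $\Lambda=\Lambda_R\preceq(1-c)I$. With $U=\eta_\Lambda(MR+G)$ and $Q=\mathbb EU^TU/q$, it satisfies $\Lambda Q\Lambda=\Gamma$.*

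When $R$ is understood we write $\Lambda=\Lambda_R$ and $\eta=\eta_{\Lambda_R}$. With $U$ as in the lemma, let $H=\mathbb EM^TU/q$ and $\Omega=H^TH+Q$. A sequence of interior overlaps is *maximizing* if $\Phi(R)-\max\Phi\to0$.

**Lemma 2** *Along a maximizing sequence, $\Omega\succeq I/2$ eventually, $\Lambda=\Omega^{-1/2}+o(1)$, and $R=H\Lambda+o(1)$.*

### 2.3 The stability index

Fix an interior $R$. For $0\preceq\Delta\preceq I$, let $G$ and $G_\Delta$ be jointly Gaussian standard matrices whose row pairs are independent with cross-covariance $I-\Delta$. Put
$$D=\eta(MR+G)-\eta(MR+G_\Delta),\qquad S(\Delta)=\frac{\mathbb ED^TD}{2q},\qquad T(\Delta)=\Lambda S(\Delta)\Lambda .$$
The map $T$ measures how a perturbation of the loadings returns after the factors are refitted.

Call a sequence of interior overlaps *convergent* if $R,\Lambda,Q$ and $S(\cdot)$ converge, and mark the limits by bars. Since $\eta$ is uniformly Lipschitz, the maps $S$ are bounded and equicontinuous. Hence every sequence has a convergent subsequence.

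**Definition 1** *The stability index of a convergent sequence is*
$$\kappa=\sup\{k\ge0:\ \bar T(\Delta)\succeq k\Delta\ \text{ for some }\Delta\ne0,\ 0\preceq\Delta\preceq\bar\Gamma\},$$
*with $\kappa=0$ if $\bar\Gamma=0$. The model is stable if $\kappa<1$ for every convergent subsequence of every maximizing sequence. It is unstable if $\kappa>1$ for all of them.*

The index governs the recursion
$$P_0=Q,\qquad\Delta_t=\Lambda P_t\Lambda,\qquad P_{t+1}=S(\Delta_t),\tag{4}$$
in which $\Delta_0=\Gamma$ and $\Delta_{t+1}=T(\Delta_t)$.

**Lemma 3** *The matrices $P_t$ decrease with $t$. For a convergent sequence:*

*(i) if $\kappa<1$, then $\bar\Delta_t\to0$;*

*(ii) if $\kappa>1$, then $\zeta_t=\int_0^1\operatorname{tr}[\bar P_t\{\bar T(s\bar\Delta_t)-s\bar\Delta_t\}]\,ds$ has a positive limit;*

*(iii) $\kappa\le\limsup\,(m/q)\,\ell^2/(1-\ell)^2$, where $\ell=\|\Lambda\|_{op}$.*

## 3. GEOMETRY OF THE NOISE

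This section relates (1) to the reference problem. The first tool is a basis of the response space that is built adaptively from the noise. It is a form of the conditioning technique of Bolthausen (2014).

**Lemma 4** *Fix $t$. For $k\le t$, let $O_k=O_k(\xi_0,\dots,\xi_{k-1})$ be measurable $m\times r$ matrix functions such that $(O_1,\dots,O_t)$ has orthonormal columns. Let $\Pi_k=I-\sum_{j\le k}O_jO_j^T$ and $\Pi=\Pi_t$. On an enlarged probability space there are independent standard Gaussian matrices $\xi_0=EV,\xi_1,\dots,\xi_t,E'$ and a random orthogonal matrix $(V,V_1,\dots,V_t,V')$ such that*
$$EV_k=\xi_k+\sqrt q\,O_k+O_P(1),\qquad EV'=\Pi E'.$$

The second tool bounds what the unexplored part $E'$ can contribute. Write $\mathbb E_\theta f=\theta^{-1}\log\mathbb Ee^{\theta f}$.

**Lemma 5** *Let $E'$, $G$, $G'$ be standard Gaussian of sizes $m\times d$, $m\times r$, $d\times r$, where $r\le d\le q$. Let $0\preceq\Delta\preceq I$. Let $\mathcal U$ be a set of $m\times r$ matrices of norm at most $K_1\sqrt q$, and let $\varphi$ be bounded above on $\mathcal U$. Put*
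$$\mathcal X=\sup\{\langle U,E'a\rangle+\varphi(U):U\in\mathcal U,\ a^Ta=\Delta\}.$$
*The following hold uniformly in $\mathcal U$, $\varphi$ and $\Delta$.*

*(i)* $\ \mathbb E\mathcal X\le\mathbb E\sup_{\mathcal U}\{\langle U,G\Delta^{1/2}\rangle+\sqrt q\|U\Delta^{1/2}\|_*+\varphi(U)\}+o(q)$.

*(ii) Fix $\theta,\delta\in(0,1)$. If $P\succeq0$ and $\|U^TU/q-P\|\le\delta$ on $\mathcal U$, then*
$$\mathbb E\mathcal X\le\mathbb E_\theta\sup_{\mathcal U}\{\langle U,G\Delta^{1/2}\rangle+\varphi(U)\}+\mathbb E_\theta\big(\sqrt q\|G'P^{1/2}\Delta^{1/2}\|_*\big)-\frac{\theta q}2\operatorname{tr}(P\Delta)+O(q\sqrt\delta)+o(q).$$

Part (i) is of the same kind as the matrix Gordon inequalities cited above, and we claim no novelty for it. Part (ii) is a matrix version of the lifted bound of Stojnic (2013). We give one short proof of both.

Define the profiled criterion and a measure of discrepancy by
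$$\hat\Phi(R)=q^{-1}\max\{L(A,U):V^TA=R\},$$
$$\mathcal D(A,U;R,G)=q^{-1/2}\big\{\|YA-U\Lambda_R-MR-G\|+\|U-\eta_{\Lambda_R}(MR+G)\|\big\}.$$

**Lemma 6** *Fix $t\ge1$ and $\varepsilon>0$. There is $\delta>0$ with the following property. For any sequence of interior overlaps $R$ one can construct a standard Gaussian $G$ such that, with probability tending to one:*

*(a) $\Phi(R)-K_1\sqrt{\operatorname{tr}\Delta_t}-\varepsilon\le\hat\Phi(R)\le\Phi(R)+\varepsilon$;*

*(b) every $(A,U)$ with $\|V^TA-R\|\le\delta$ and $L(A,U)\ge q\{\Phi(R)-\delta\}$ satisfies $\mathcal D(A,U;R,G)\le K_1\sqrt{\operatorname{tr}\Delta_t}+\varepsilon$.*

The proof explores the noise along the increments of a martingale, as in incremental message passing (Montanari & Zhou 2024). It then applies a comparison inequality conditionally, as in Celentano (2024).

## 4. ASYMPTOTIC ANALYSIS

The first theorem describes the criterion at a given overlap.

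**Theorem 1** *(Sharp threshold). We always have $\sup_R\{\hat\Phi(R)-\Phi(R)\}\le o_P(1)$. Along a convergent sequence of overlaps:*

*(i) if $\kappa<1$, then $\hat\Phi(R)-\Phi(R)\to0$ in probability;*

*(ii) if $\kappa>1$, there is $\delta>0$ such that $\hat\Phi(R)\le\Phi(R)-\delta$ with probability tending to one.*

Part (ii) comes from expanding the bound of Lemma 5(ii) at $\theta=0$, after conditioning on many steps of the exploration. The slope is $-\zeta_t/2$. This parallels the argument of Toninelli (2002) for the Sherrington–Kirkpatrick model.

Our main result describes the estimator.

**Theorem 2** *(Equivalence with a group lasso). Suppose the model is stable, and let $(\hat A,\hat U)$ be any approximate solution. Then $\max L/q=\max\Phi+o_P(1)$. On an enlarged probability space there are a random interior overlap $\tilde R$ and an independent standard Gaussian $G$ such that*
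$$V^T\hat A-\tilde R\to0,\qquad\Phi(\tilde R)-\max\Phi\to0,\qquad\mathcal D(\hat A,\hat U;\tilde R,G)\to0\tag{5}$$
*in probability. The prediction error is*
$$\|\hat U\hat A^T-XC_*\|^2=\|M\|^2-\|M\tilde R\|^2+\mathbb E_G\|\eta_{\Lambda_{\tilde R}}(M\tilde R+G)-M\tilde R\|^2+o_P(q).\tag{6}$$

*If the model is unstable, there is $\delta>0$ such that $\max L/q\le\max\Phi-\delta$ with probability tending to one, and no representation (5) exists.*

In (6), $\|M\|^2-\|M\tilde R\|^2$ is the signal lost by misestimating the loadings. The next term is the risk of a convex estimator. The maximizer of $\Phi$ need not be unique, and the singular values of $C_*$ need not be distinct.

Stability has an explicit sufficient condition that is valid for every design.

**Proposition 1** *Let $r\le r_0$ and let $\sigma_r$ be the $r$th singular value of $XC_*$. The model is stable if, for some fixed $\varepsilon>0$,*
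$$\sigma_r^2\ \ge\ 2\sum_i\lambda_i\|C_*^i\|+r\{q+(\sqrt m+\sqrt q)^2\}+\varepsilon q.$$

We do not decide the boundary case $\kappa=1$, and we do not find the limiting value in the unstable phase. The theorems concern global and nearly global minimizers. They do not assert that a particular algorithm finds one.

## 5. INFERENCE AND VARIABLE SELECTION

To use (5) we must estimate $\Lambda$. We add a vanishing amount of noise, a device borrowed from randomized inference (Tian & Taylor 2018). Let $Z$ be an independent $m\times q$ standard Gaussian matrix and let $\tau=q^{-1/8}$. Compute an exact or approximate solution $(\hat A,\hat U)$ from $Y_+=Y+\tau Z$ alone. With $Y_-=Y-Z/\tau$, put
$$\hat\Lambda=q\,\big\{\hat U^T(Y_-Y_-^T-q\tau^{-2}I)\hat U\big\}^{-1/2},\qquad\hat W=Y\hat A-\hat U\hat\Lambda .$$

**Theorem 3** *(Observable pseudo-responses). If the model is stable, then (5) holds for this solution, $\hat\Lambda$ is well defined with probability tending to one, and $\hat\Lambda-\Lambda_{\tilde R}\to0$ in probability. Moreover,*
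$$\|\hat W-XC_*\hat A-G\|=o_P(\sqrt q),\qquad\hat A^T(I-VV^T)\hat A=\hat\Lambda\hat U^T\hat U\hat\Lambda/q+o_P(1).$$

The first relation returns us to an ordinary linear model with $r$ responses. The second consistently estimates the angles between the fitted and true loading spaces. Neither requires knowledge of the signal strength or the sparsity.

**Corollary 1** *Suppose the model is stable and the eigenvalues of $X^TX$ lie in $[1/K,K]$.*

*(i) The variables selected by an exact solution of (1) and those selected by the reference fit $\eta_{\Lambda_{\tilde R}}(M\tilde R+G)$ differ in $o_P(p)$ places.*

*(ii) In the setting of Theorem 3, let $\check B=(X^TX)^{-1}X^T\hat W$. The fraction of indices $i$ with*
$$\|\check B^i-C_*^i\hat A\|^2\le\{(X^TX)^{-1}\}_{ii}\,\chi^2_{r,1-\alpha}$$
*tends to $1-\alpha$ in probability.*

When $X^TX=I$, the reference fit selects variable $i$ with probability $\Pr\{\chi^2_r(\|C_*^iV\tilde R\|^2)>\lambda_i^2\}$, where the argument is the noncentrality. Suppose the weights all equal $\lambda$ and a positive fraction of the variables is irrelevant. Then the specificity of SRRR tends to $\Pr(\chi_r^2\le\lambda^2)$, exactly as if the loadings had been fixed in advance. Without the rank constraint, the group lasso thresholds $\chi^2_q$ statistics, which have asymptotically no power against rows of bounded norm. This quantifies the gain in selection accuracy reported by Chen & Huang (2012).

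## 6. EXAMPLES

Let $r=r_0=1$ and write $R=\rho$. Put $\gamma=\sqrt{1-\rho^2}$ and $d(\rho)^2=\mathbb E\|\eta_0(\rho M+G)\|^2/q$, where $\eta_0$ is the ordinary lasso fit. Homogeneity of $J$ gives $F_\Lambda=\|\eta_0\|^2/\{2(1-\Lambda)\}$, and therefore
$$\Phi(\rho)=\tfrac12\{d(\rho)+\gamma\}^2,\qquad\Lambda=\frac\gamma{\gamma+d},\qquad\eta_\Lambda=\Big(1+\frac\gamma d\Big)\eta_0 .$$
In the stable phase SRRR is thus a lasso on the attenuated signal $\rho M$, inflated by the factor $1+\gamma/d$.

Now take $X=I$, $p=\alpha q$ and $\lambda_i=\lambda>0$. Let $z\sim N(0,1)$. Here $\eta_0$ is soft thresholding, so the $i$th coordinate contributes $\Delta\{\Pr(|\rho M_i+z|>\lambda)+O(\sqrt\Delta)\}$ to $q(1-\Lambda)^2S(\Delta)$. Since $T$ is concave,
$$\kappa=\lim\frac{\gamma^2}{q\,d^2}\sum_i\Pr(|\rho M_i+z|>\lambda).$$

**An unstable model.** Suppose $\|M\|^2\le q\,d(0)/2$. The even function $\mathbb E(|x+z|-\lambda)_+^2$ has second derivative at most 2. Hence $d(\rho)\le d(0)+\rho^2/4$, and maximizing sequences have $\rho\to0$. Then $\kappa=1/\mathbb E\{(z-\lambda)^2\mid z>\lambda\}>1$.

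**A stable model below the spectral threshold.** Fix a large $\alpha$ and let $\lambda=2\sqrt{\log\alpha}$. Let $q$ entries of $M$ equal $2\lambda$ and the others vanish. Since $d(1)\ge\lambda$, maximizing sequences have $d\ge\lambda-1-o(1)$. Thus $\kappa\le2/(\lambda-1)^2<1$. Also $|\rho|\ge1/4$ eventually, because $d(\rho)\le1+2\lambda|\rho|$. Yet $\|M\|^2/q=16\log\alpha<\sqrt\alpha$, so the loading of unpenalized reduced-rank regression is asymptotically orthogonal to the truth (Benaych-Georges & Nadakuditi 2012).

## APPENDIX

"With high probability" means with probability tending to one. We use three facts repeatedly.

First, by the Gaussian Poincaré inequality, the following have variance $O(q)$: the quantity $F_\Lambda(MR+G)$ for $\Lambda\preceq(1-c)I$, and inner products of $O(1)$-Lipschitz functions of Gaussian matrices whose mean squared norms are $O(q)$.

Second, the matrix square root is Hölder continuous with exponent $1/2$. Suppose a block $R$ of a matrix with orthonormal columns is changed to $R'$, where $\|R'\|_{op}\le1$. Orthonormality is restored by changing the complementary block $O(I-R^TR)^{1/2}$ to $O(I-R'^TR')^{1/2}$. This moves the matrix by $O(\|R-R'\|^{1/2})$.

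Third, $\|Y\|_{op}\le K_1\sqrt q$ with high probability. On this event $L(A,U)\ge-q$ implies $\|U\|\le K_1\sqrt q$, and we restrict $U$ to this ball. There $L/q$ is Lipschitz in $A$. Its maximum with prescribed blocks of $A$ is therefore Hölder continuous in those blocks.

**Proof of Lemma 1.** Let $f(w)$ be half the squared norm of the single-response lasso fit to $w$. It is convex and even. Let $e$ be a top unit eigenvector of $\Lambda$, with eigenvalue $\ell$. Taking $U=ue^T$ in (2) gives $F_\Lambda(W)\ge f(We)/(1-\ell)$. By convexity, symmetry and C2,
$$\mathbb Ef(MRe+Ge)\ge\mathbb Ef(Ge)\ge q/(2K).$$
Since $\mathcal P(R,I/2)\le K_1$, the infimum may be restricted to $\Lambda\preceq(1-c)I$.

For such $\Lambda$ and $0<\varepsilon\le c/2$,
$$\mathcal P(R',\Lambda+\varepsilon I)\le\mathcal P(R,\Lambda)+O(\varepsilon+\|R-R'\|/\varepsilon).$$
This gives the Hölder bound. If $\Gamma\succ0$, then $\mathcal P$ is strictly convex in $\Lambda$ and diverges at the boundary. Its gradient is $(Q-\Lambda^{-1}\Gamma\Lambda^{-1})/2$, which gives the remaining claims. ■

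**Proof of Lemma 2.** Let $U=\eta(MR+G)$ and $\phi_0=q^{-1}\mathbb E\{\langle U,G\rangle-\|U\|^2/2-J(U)\}$. Put
$$a=\begin{pmatrix}R\\Q^{1/2}\Lambda\end{pmatrix},\qquad b=\begin{pmatrix}H\\Q^{1/2}\end{pmatrix}.$$
By Lemma 1, $a^Ta=I$, $b^Tb=\Omega$, and
$$\Phi(R)=\phi_0+\langle a,b\rangle\le\phi_0+\operatorname{tr}\Omega^{1/2}.\tag{7}$$

Take $N\succeq0$, $0\prec\Lambda'\prec I$, and matrices $R'$ and $x$ (the latter $r\times r$) with $R'^TR'+x^Tx=I$. Inserting the same $U$ in (2) gives
$$\begin{aligned}\mathcal P(R',\Lambda')&\ge\phi_0+\langle H,R'\rangle+\tfrac12\operatorname{tr}(Q\Lambda')+\tfrac12\operatorname{tr}(x\Lambda'^{-1}x^T)\\&\ge\phi_0+\langle H,R'\rangle+\langle(Q+N)^{1/2},x\rangle-\tfrac12\operatorname{tr}N.\end{aligned}$$
Maximizing over $(R',x)$ shows that $\max\Phi\ge\phi_0+\operatorname{tr}(\Omega+N)^{1/2}-\operatorname{tr}N/2$.

Compare this with (7). Let $\omega$ be the least eigenvalue of $\Omega$, with unit eigenvector $e$. The choice $N=ee^T$ gives $\sqrt{\omega+1}-\sqrt\omega\le1/2+o(1)$, so $\omega\ge9/16-o(1)$. The choice $N=0$ gives
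$$\tfrac12\|(a-b\Omega^{-1/2})\Omega^{1/4}\|^2=\operatorname{tr}\Omega^{1/2}-\langle a,b\rangle=o(1).$$
Hence $R=H\Omega^{-1/2}+o(1)$ and $Q^{1/2}\Lambda=Q^{1/2}\Omega^{-1/2}+o(1)$. Finally $H^TH\preceq KQ$, so $Q\succeq\Omega/(1+K)$ and the factor $Q^{1/2}$ can be cancelled. ■

**Proof of Lemma 3.** Write $G=G_1(I-\Delta)^{1/2}+G_2\Delta^{1/2}$ and $U=\eta(MR+G)$. Then
$$v^TS(\Delta)v=q^{-1}\mathbb E\|Uv-\mathbb E(Uv\mid G_1)\|^2 .$$
Increasing $\Delta$ amounts to conditioning on less, so $S$ is monotone and $S\preceq Q$. Hence $P_t$ decreases. A Hermite expansion in $G_2$ gives $v^TS(s\Delta)v=\sum_{k\ge1}c_k\{1-(1-s)^k\}$ with $c_k\ge0$. This is concave in $s\in[0,1]$.

The limits $P,\Delta$ of $\bar P_t,\bar\Delta_t$ satisfy $\Delta=\bar T(\Delta)=\bar\Lambda P\bar\Lambda$. If $\kappa<1$, this forces $\Delta=0$, which is (i).

For (ii), $\zeta_t\to\operatorname{tr}(P\Xi)$, where $\Xi=\int_0^1\{\bar T(s\Delta)-s\Delta\}\,ds$. By concavity and monotonicity, the integrand lies between $0$ and $\Delta$. Choose $k>1$ and a nonzero $0\preceq\Delta'\preceq\bar\Gamma$ with $\bar T(\Delta')\succeq k\Delta'$. Induction gives $\Delta'\preceq\bar\Delta_t$ for all $t$. Let $s_0\in(0,1]$ be the least $s$ with $\Delta'\preceq s\Delta$. If $\Xi=0$, then $k\Delta'\preceq\bar T(s_0\Delta)=s_0\Delta$, contradicting minimality. Thus the range of $\Xi$ contains some $v\ne0$.

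Since $\Xi\preceq\Delta$, we have $v=\bar\Lambda Py$ for some $y$. If $\operatorname{tr}(P\Xi)=0$, then $Pv=0$, so $(Py)^T\bar\Lambda(Py)=0$ and $v=0$. This contradiction proves (ii).

For (iii), let $v$ be a unit vector. The map $W\mapsto\eta(W)\Lambda v\in\mathbb R^m$ is $\ell/(1-\ell)$-Lipschitz. The Poincaré inequality in $G_2$ gives $v^TT(\Delta)v\le\|\Delta\|_{op}(m/q)\ell^2/(1-\ell)^2$. ■

**Proof of Lemma 4.** Suppose that after $k-1$ steps the unexplored columns form $\Pi_{k-1}E_{k-1}$, where $E_{k-1}$ is standard Gaussian and independent of $\xi_0,\dots,\xi_{k-1}$. This holds for $k=1$. Condition on $\xi_0,\dots,\xi_{k-1}$. Then $O_k^TE_{k-1}$ and $\Pi_kE_{k-1}$ are independent.

Rotate the unexplored columns, by a matrix depending only on $O_k^TE_{k-1}$, so that this block becomes
$$\big((O_k^TE_{k-1}E_{k-1}^TO_k)^{1/2},\,0\big)=\big(\sqrt q\,I+O_P(1),\,0\big).$$
The rotation preserves the law of $\Pi_kE_{k-1}$. Add to the rotated $\Pi_kE_{k-1}$ an independent Gaussian component in the span of $O_1,\dots,O_k$. The result is a conditionally standard Gaussian matrix $(\xi_k,E_k)$. Since $\Pi_k\xi_k=\xi_k+O_P(1)$, the induction is complete. ■

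Lemma 5 rests on a version of the Sudakov–Fernique inequality that ignores skew-symmetric terms.

**Lemma 7** *Fix $K_2$. Let $Z$ and $Z'$ be centered Gaussian vectors indexed by a set of size at most $e^{K_2q}$. For $j\le K_2$, let $x_j(\cdot)$ map the index set into a complex unit ball. Suppose that for all indices $s,s'$,*
$$\mathbb E(Z_s-Z_{s'})^2\le\mathbb E(Z'_s-Z'_{s'})^2+K_2q\sum_j|\operatorname{Im}\langle x_j(s),x_j(s')\rangle|.$$
*Then $\mathbb E\max(Z+\varphi)\le\mathbb E\max(Z'+\varphi)+o(q)$, uniformly over these data and over deterministic $\varphi$.*

**Proof.** We use Talagrand's positivity principle in the form of Panchenko (2007, Theorem 1). For each $\varepsilon>0$ there is $v$ with the following property. On the unit sphere of any Euclidean space there is a random function $h$, a mixture of centered Gaussian processes of variance at most $v^2$, such that every probability measure $\nu$ satisfies
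$$\mathbb E\,\nu_h^{\otimes2}\{y\cdot y'\le-\varepsilon\}\le\varepsilon,\qquad\nu_h\propto e^h\nu .$$

Append a real coordinate to make each $x_j(s)$ a unit vector. This leaves the imaginary parts unchanged. Fix $\delta>0$. Every nonreal number has a power with negative real part. By compactness there are $k_0$ and $0<\varepsilon\le\delta/k_0$ such that $|z|\le1$ and $|\operatorname{Im}z|\ge\delta$ imply $\operatorname{Re}z^k\le-\varepsilon$ for some $k\le k_0$.

Now $\operatorname{Re}(\langle x,x'\rangle^k)$ is the real inner product of $x^{\otimes k}$ and $x'^{\otimes k}$. Apply the principle to each map $x_j^{\otimes k}$, and let $h$ be the sum of the resulting independent perturbations. Conditioning on all summands but one and taking a union bound over $k$, we get
$$\mathbb E\,\nu_h^{\otimes2}\big(|\operatorname{Im}\langle x_j(s),x_j(s')\rangle|\big)\le2\delta$$
for every $j$ and every probability measure $\nu$ on the index set.

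Take $Z,Z',h$ independent, and let
$$\psi(u)=\beta^{-1}\mathbb E\log\sum_s\exp\{\beta(\sqrt uZ_s+\sqrt{1-u}Z'_s+\varphi_s)+h_s\}.$$
By Gaussian integration by parts, $\psi'(u)$ is $\beta/4$ times the expected Gibbs average of $\mathbb E(Z_s-Z_{s'})^2-\mathbb E(Z'_s-Z'_{s'})^2$. Hence $\psi'\le\beta K_2^2q\delta/2$. By Jensen's inequality, the presence of $h$ changes $\beta\psi$ by an amount between $0$ and $K_2k_0v^2/2$. Therefore
$$\mathbb E\max(Z+\varphi)-\mathbb E\max(Z'+\varphi)\le\beta K_2^2q\delta/2+(K_2q+K_2k_0v^2)/\beta .$$
Divide by $q$. Let $q\to\infty$, then $\delta\to0$, then $\beta\to\infty$. ■

**Proof of Lemma 5.** We begin with (ii). Each $U\in\mathcal U$ is within $O(\sqrt{\delta q})$ of a matrix $u$ with $u^Tu=qP$. Take a $\sqrt{\delta q}$-net of such $u$ and a $\sqrt\delta$-net of the $a$ with $a^Ta=\Delta$. For fixed $\delta$ both have size $e^{O(q)}$. Assign each $U$ to a nearby net point, and give that point the supremum of $\varphi$ over its cell.

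Let $\sigma^2=q\operatorname{tr}(P\Delta)$ and let $z\sim N(0,1)$ be independent of everything else. Define
$$Z=\langle u,E'a\rangle+\sigma z,\qquad Z'=\langle u,G\Delta^{1/2}\rangle+\sqrt q\langle a,G'P^{1/2}\rangle .$$
The variances agree. At two points, the covariance of $Z$ minus that of $Z'$ is
$$\langle qP-u^Tu',\ \Delta-a^Ta'\rangle .$$
The symmetric parts of these two matrices are $(u-u')^T(u-u')/2$ and $(a-a')^T(a-a')/2$, whose inner product is nonnegative. The skew parts contribute at least $-O(q)\sum_{k<l}|\operatorname{Im}\langle x_{kl},x'_{kl}\rangle|$, where $x_{kl}=(a_k+\mathrm i\,a_l)/\sqrt2$ is formed from two columns of $a$.

Take $N=\lceil e^{\theta^2\sigma^2/2}\rceil$ independent copies of each process. Covariances between different copies vanish for both processes, so Lemma 7 applies to the joint index set. Undoing the nets costs $O(q\sqrt\delta)$, because $\log N=O(q)$. We obtain
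$$\mathbb E\max_{i\le N}(\mathcal X_i+\sigma z_i)\le\mathbb E\max_{i\le N}\mathcal X'_i+O(q\sqrt\delta)+o(q),\tag{8}$$
where $\mathcal X'=\sup_{\mathcal U}\{\langle U,G\Delta^{1/2}\rangle+\varphi(U)\}+\sqrt q\|G'P^{1/2}\Delta^{1/2}\|_*$.

Choosing the index with the largest $z_i$ shows that the left side is at least $\mathbb E\mathcal X+\theta\sigma^2-O(\sqrt q)$. The expected maximum on the right is at most $\mathbb E_\theta\mathcal X'+\theta^{-1}\log N$. This proves (ii).

For (i), split $\mathcal U$ into a bounded number of cells on which $U^TU/q$ varies by at most $\delta$. On each cell use (8) with $N=1$, together with $\mathbb E\|G'\|_{op}\le\sqrt q+\sqrt r$. The supremum over a cell has variance $O(q)$, so the maximum over cells commutes with the expectation up to $o(q)$. Let $\delta\to0$. ■

**Proof of Lemma 6.**

*Step 1: the exploration.* Put $b_k^\circ=(P_{k-1}-P_k)^{1/2}$ and $a_k^\circ=b_k^\circ\Lambda$, so that $a_k^{\circ T}a_k^\circ=\Delta_{k-1}-\Delta_k$. Let $\mathcal F_k$ be generated by $\xi_0,\dots,\xi_k$. With $G$ an auxiliary independent standard Gaussian matrix, define
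$$W_k=(M+\xi_0)R+\sum_{1\le j\le k}\xi_ja_j^\circ,\qquad N_k=\mathbb E_G\,\eta(W_k+G\Delta_k^{1/2}),\qquad N_{-1}=0.$$
The argument of $\eta$ has the law of $MR+G$. The sequence $(N_k)_{k\ge0}$ is a martingale with $\mathbb EN_k^TN_k=q(Q-P_{k+1})$.

Let $I_k=(N_{k-1}-N_{k-2})/\sqrt q$. Let $O_k$ be an orthonormal polar factor of $\Pi_{k-1}I_k$, chosen in the range of $\Pi_{k-1}$. There is room for this, since C2 forces $m\ge q/K$.

The matrix $I_k$ is $O(q^{-1/2})$-Lipschitz in the $\xi$'s, so $I_k^TI_k=(b_k^\circ)^2+o_P(1)$. For $j<k$, the matrix $O_j$ is $\mathcal F_{k-2}$-measurable and $\mathbb E(I_k\mid\mathcal F_{k-2})=0$. The conditional Poincaré inequality gives $O_j^TI_k=o_P(1)$. Hence $I_k=O_kb_k^\circ+o_P(1)$, and
$$N_{k-1}=\sqrt q\sum_{j\le k}O_jb_j^\circ+o_P(\sqrt q).\tag{9}$$
Apply Lemma 4 with these $O_k$.

*Step 2: a nearly optimal pair.* Fix a deterministic $a'$ with $a'^Ta'=\Delta_t$. Put
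$$A^\circ=VR+\sum_jV_ja_j^\circ+V'a',\qquad W^\circ=W_t+E'a',\qquad U^\circ=\eta(W^\circ).$$
Then $W^\circ-MR$ is standard Gaussian. It is the matrix $G$ of the statement.

By Lemma 4 and (9), $YA^\circ=W^\circ+N_{t-1}\Lambda+o_P(\sqrt q)$. The expected Gram matrix of $U^\circ-N_{t-1}$ is $qP_t$. Therefore
$$\|YA^\circ-W^\circ-U^\circ\Lambda\|^2=q\operatorname{tr}\Delta_t+o_P(q).\tag{10}$$
Replacing $YA^\circ$ by $W^\circ+U^\circ\Lambda$ in $L(A^\circ,U^\circ)$ gives
$$F_\Lambda(W^\circ)+\tfrac12\operatorname{tr}(U^\circ\Lambda U^{\circ T})=q\Phi(R)+o_P(q),\tag{11}$$
because $\operatorname{tr}(Q\Lambda)=\operatorname{tr}(\Lambda^{-1}\Gamma)$. Together, (10) and (11) prove the lower bound in (a).

*Step 3: an upper bound with a remainder.* Fix deterministic $r\times r$ blocks $a_1,\dots,a_t$ with $\Delta=\Gamma-\sum_ja_j^Ta_j\succeq0$. Consider the $A$ with $V^TA=R$ and $V_j^TA=a_j$. For these, $a'=V'^TA$ satisfies $a'^Ta'=\Delta$. Put $W_a=(M+\xi_0)R+\sum_j\xi_ja_j$ and $b_j(U)=O_j^TU/\sqrt q$. By Lemma 4, uniformly in such $A$ and in $U$,
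$$L(A,U)=\langle\Pi U,E'a'\rangle+\varphi(U)+O_P(\sqrt q),$$
$$\varphi(U)=\langle U,W_a\rangle+q\sum_j\langle b_j(U),a_j\rangle-\tfrac12\|U\|^2-J(U).$$

Since $\Lambda\preceq I$, any matrices $a,b$ of the same size satisfy
$$\langle b,a\rangle\le\tfrac12\operatorname{tr}(b\Lambda b^T)+\tfrac12\operatorname{tr}(a\Lambda^{-1}a^T)-\tfrac12\|a-b\Lambda\|^2.\tag{12}$$
Apply (12) to each $\langle b_j,a_j\rangle$ and to $\|\Pi U\Delta^{1/2}\|_*/\sqrt q=\max_{x^Tx=\Delta}\langle\Pi U/\sqrt q,x\rangle$. Then use strong concavity in (2). With $W=W_a+G\Delta^{1/2}$, this yields
$$\langle U,G\Delta^{1/2}\rangle+\sqrt q\|\Pi U\Delta^{1/2}\|_*+\varphi(U)\le F_\Lambda(W)+\tfrac q2\operatorname{tr}(\Lambda^{-1}\Gamma)-q\,\mathcal R(U),\tag{13}$$
where
$$\mathcal R(U)=\frac c{2q}\|U-\eta(W)\|^2+\frac12\sum_j\|a_j-b_j(U)\Lambda\|^2 .$$
Since $W$ has the law of $MR+G$, the first two terms on the right of (13) equal $q\Phi(R)+O(\sqrt q)$ in $L^2$.

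Condition on $\mathcal F_t$ and apply Lemma 5(i) to the variable $\Pi U$, maximizing $\varphi$ over the $U$ with a given projection. Replacing $\langle\Pi U,G\Delta^{1/2}\rangle$ by $\langle U,G\Delta^{1/2}\rangle$ costs $O(\sqrt q)$ in expectation. The supremum involving $E'$ has conditional variance $O(q)$. We obtain the following rule.

$(*)$ *Let $\mathcal U$ be an $\mathcal F_t$-measurable set and let $\delta'\ge0$. If $\inf_{\mathcal U}\mathcal R\ge\delta'$ with high probability, then the maximum of $L/q$ over these $A$ and over $U\in\mathcal U$ is at most $\Phi(R)-\delta'+o_P(1)$.*

The argument is also valid with $t=0$. Taking $\delta'=0$ then gives the upper bound in (a).

*Step 4: localization.* The matrix $O_k$ is $\mathcal F_{k-1}$-measurable. By the conditional Poincaré inequality,
$$b_k(\eta(W))=b_k\big(\mathbb E\{\eta(W)\mid\mathcal F_{k-1}\}\big)+o_P(1).$$
This conditional mean is given by the formula for $N_{k-1}$, with $a_j$ in place of $a_j^\circ$ for $j<k$ and with $\Gamma-\sum_{j<k}a_j^Ta_j$ in place of $\Delta_{k-1}$. Put $e_j=\|a_j-a_j^\circ\|$. By (9) and the Lipschitz property of $\eta$,
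$$\|b_k(\eta(W))-b_k^\circ\|\le O\Big(\Big(\sum_{j<k}e_j\Big)^{1/2}\Big)+o_P(1).\tag{14}$$

If $\mathcal R(U)\le\delta'$ for some $U$, then $\|a_k-b_k(\eta(W))\Lambda\|=O(\sqrt{\delta'})$ for all $k$. With (14), this gives
$$e_k\le O\Big(\sqrt{\delta'}+\Big(\sum_{j<k}e_j\Big)^{1/2}\Big)+o_P(1).$$
By induction on $k$, for each $\varepsilon'>0$ there is $\delta'>0$, depending only on $t,\varepsilon',K,r,r_0$, such that $\sum_je_j\ge\varepsilon'$ implies $\inf\mathcal R\ge\delta'$ with high probability. Apply $(*)$ on a finite net of such blocks. With high probability,
$$V^TA=R,\quad\sum_j\|V_j^TA-a_j^\circ\|\ge\varepsilon'\quad\Longrightarrow\quad\max_UL(A,U)\le q\{\Phi(R)-\delta'/2\}.\tag{15}$$

*Step 5: conclusion.* Take $(A,U)$ as in (b), with $\sqrt\delta$ much smaller than $\delta'$. Move $A$ by $O(\sqrt\delta)$ to make its overlap exactly $R$, and apply (15). The explored blocks are then within $\varepsilon'$ of the $a_j^\circ$, so the last block has squared norm at most $\operatorname{tr}\Delta_t+O(\varepsilon')$. Hence
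$$\|A-A^\circ\|\le2\sqrt{\operatorname{tr}\Delta_t}+O(\sqrt{\varepsilon'}+\sqrt\delta).$$

The function $L(A,\cdot)$ is strongly concave with maximizer $\eta_0(YA)$. By (a) and Hölder continuity, $\|U-\eta_0(YA)\|^2=O(q\sqrt\delta)$. The optimality condition in (2) shows that $U^\circ=\eta_0(W^\circ+U^\circ\Lambda)$. Since $\eta_0$ is 1-Lipschitz,
$$\|U-U^\circ\|\le\|Y\|_{op}\|A-A^\circ\|+\|YA^\circ-W^\circ-U^\circ\Lambda\|+O(\sqrt q\,\delta^{1/4}).$$
Now (b) follows from (10) when $\varepsilon'$ and $\delta$ are small enough. ■

The converse needs one more inequality.

**Lemma 8** *Let $g$ be a standard Gaussian vector, and let $f\ge0$ have a $\gamma$-Lipschitz gradient. For $0<\theta<1/\gamma$,*
$$\mathbb E_\theta f\le\mathbb Ef+\frac{\theta\operatorname{Var}f}{2(1-\theta\gamma)}.$$
*Moreover, if $g_s$ is a copy of $g$ with correlation $1-s$, then*
$$\operatorname{Var}f=\mathbb E\|\nabla f(g)\|^2-\frac12\int_0^1\mathbb E\|\nabla f(g)-\nabla f(g_s)\|^2ds.$$

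**Proof.** Let $w$ be a Brownian motion and put $\mu_s=\mathbb E\{\nabla f(w_1)\mid w_s\}$. Itô's formula gives $\operatorname{Var}f=\int_0^1\mathbb E\|\mu_s\|^2ds$, which is the second claim.

For bounded measurable $h$, the formula of Boué & Dupuis (1998) states that
$$\log\mathbb Ee^{h(w_1)}=\sup_v\mathbb E\Big\{h\Big(w_1+\int_0^1v_s\,ds\Big)-\frac12\int_0^1\|v_s\|^2ds\Big\},$$
where $v$ ranges over progressively measurable square-integrable processes. Take $h=\theta\min(f,k)\le\theta f$. By smoothness of $f$, the expectation on the right is at most
$$\theta\,\mathbb Ef+\mathbb E\int_0^1\Big\{\theta\langle\mu_s,v_s\rangle-\frac{1-\theta\gamma}2\|v_s\|^2\Big\}ds.$$
Maximize the integrand over $v_s$ and let $k\to\infty$. ■

**Proof of Theorem 1.** The uniform bound follows from Lemma 6(a) on a finite net of interior overlaps. Part (i) follows from Lemmas 6(a) and 3(i).

For (ii), use Lemma 3(ii) to fix $t$ with $\zeta_t>0$. By (15) and Hölder continuity, it suffices to show that $L/q$ stays a fixed distance below $\Phi(R)$ when $a_j=a_j^\circ$ for all $j$. We use the notation of Step 3 with these blocks. Thus $\Delta=\Delta_t=\Lambda P\Lambda$, where $P=P_t$. By (14),
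$$\eta(W)^T\Pi\,\eta(W)/q=Q-\sum_j(b_j^\circ)^2+o_P(1)=P+o_P(1).\tag{16}$$

Let $\mathcal U=\{U:\|U^T\Pi U/q-P\|\le\delta\}$. Outside $\mathcal U$, (16) gives $\mathcal R\ge c\delta^2$ with high probability, and $(*)$ gives the required gap.

On $\mathcal U$ we apply Lemma 5(ii) conditionally on $\mathcal F_t$. Define
$$f_1(G)=F_\Lambda(W_t+\Pi G\Delta^{1/2}),\qquad f_2(G')=\tfrac12\|G'P^{1/2}\Lambda^{1/2}\|^2.$$
By (12) and the identity $\operatorname{tr}(\Lambda^{-1}\Delta)=\operatorname{tr}(\Lambda P)$,
$$\sup_{\mathcal U}\{\langle\Pi U,G\Delta^{1/2}\rangle+\varphi(U)\}\le f_1+\tfrac q2\operatorname{tr}(\Lambda^{-1}\Gamma)-q\operatorname{tr}(\Lambda P)+O(q\delta),$$
$$\sqrt q\|G'P^{1/2}\Delta^{1/2}\|_*\le f_2+\tfrac q2\operatorname{tr}(\Lambda P).$$
Both $f_1$ and $f_2$ are nonnegative with $O(1)$-Lipschitz gradients. Direct calculation gives
$$\mathbb Ef_2\le\tfrac q2\operatorname{tr}(\Lambda P),\qquad\operatorname{Var}f_2\le\tfrac q2\operatorname{tr}(P\Delta).$$

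The gradient of $f_1$ is $\Pi\,\eta(W_t+\Pi G\Delta^{1/2})\Delta^{1/2}$. Since $I-\Pi$ has bounded rank, removing the inner $\Pi$ changes it by $O(1)$ in $L^2$. In a difference of two such gradients, the outer $\Pi$ can be removed at the same cost, by the Poincaré inequality. Thus $\mathbb E(f_1\mid\mathcal F_t)=\mathbb EF_\Lambda(MR+G)+o_P(q)$. The variance formula of Lemma 8, together with (16) and the definition of $S$, gives
$$q^{-1}\operatorname{Var}(f_1\mid\mathcal F_t)=\operatorname{tr}(P\Delta)-\int_0^1\operatorname{tr}\{\Delta S(s\Delta)\}\,ds+o_P(1).$$
Since $\operatorname{tr}\{\Delta S(s\Delta)\}=\operatorname{tr}\{PT(s\Delta)\}$, it follows that
$$\operatorname{Var}(f_1\mid\mathcal F_t)+\operatorname{Var}f_2-q\operatorname{tr}(P\Delta)\le-q\zeta_t+o_P(q).$$

Lemmas 5(ii) and 8, with concentration in $E'$, now bound the maximum of $L/q$ on $\mathcal U$ by
$$\Phi(R)-\theta\zeta_t/2+O(\theta^2+\sqrt\delta)+o_P(1).$$
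Choose $\theta$ small and then $\delta$ small. ■

**Proof of Theorem 2.** Suppose the model is stable, and fix $\varepsilon>0$. There are $t$ and $\delta>0$ such that, for large $q$, $\operatorname{tr}\Delta_t\le\varepsilon^2$ at all interior $R$ with $\Phi(R)\ge\max\Phi-\delta$. Otherwise some convergent maximizing subsequence would have $\operatorname{tr}\bar\Delta_t\ge\varepsilon^2$ for every $t$, contrary to Lemma 3(i).

Since $\varepsilon$ is arbitrary, Lemma 6(a) and Theorem 1 give $\max L/q=\max\Phi+o_P(1)$ and $\Phi(V^T\hat A)=\max\Phi+o_P(1)$.

Decrease $\delta$ so that $\delta\le\varepsilon$ and Lemma 6(b) applies. Take a $\delta/2$-net $R_1,\dots,R_N$ of the above set of overlaps, with $N$ bounded in $q$. Let $G_1,\dots,G_N$ be the corresponding matrices from Lemma 6. With high probability $V^T\hat A$ is within $\delta$ of some $R_{\hat\jmath}$, and then $\mathcal D(\hat A,\hat U;R_{\hat\jmath},G_{\hat\jmath})\le(K_1+1)\varepsilon$.

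Given $\hat\jmath=j$, the law of $G_j$ has relative entropy at most $-\log\Pr(\hat\jmath=j)$ with respect to the standard Gaussian law. By Talagrand (1996), the squared Wasserstein distance to that law is at most twice the relative entropy. Hence there is a standard Gaussian $G$, independent of $\hat\jmath$, with $\mathbb E\|G-G_{\hat\jmath}\|^2\le2\log N$. Put $\tilde R=R_{\hat\jmath}$ and let $\varepsilon\to0$ slowly. This proves (5).

Formula (6) follows from (5), concentration, and the identity
$$\|UA^T-MV^T\|^2=\|U-MR\|^2+\|M\|^2-\|MR\|^2,\qquad R=V^TA.$$

Now suppose the model is unstable. The variable $\{2q\hat\Phi(R)\}^{1/2}=\max_{V^TA=R}\|\eta_0(YA)\|$ is 1-Lipschitz in $Y$. With Hölder continuity, this shows that $\hat\Phi$ is uniformly within $o_P(1)$ of its median. Suppose the claimed gap fails. Along a subsequence, interior near-maximizers of the median then form a maximizing sequence with $\hat\Phi(R)-\Phi(R)\to0$. This contradicts Theorem 1(ii).

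Finally, (5) would imply $L(\hat A,\hat U)/q=\max\Phi+o_P(1)$ by the calculation in (11). So (5) is impossible. ■

**Proof of Proposition 1.** Let $R'$ consist of the top $r$ right singular vectors of $M$, and insert $U=MR'$ in (2). This gives
$$q\max\Phi\ge\tfrac12\sum_{k\le r}\sigma_k^2-\sum_i\lambda_i\|C_*^i\|.$$

Take a maximizing sequence and use the notation of the proof of Lemma 2. Let $e_r$ be a unit eigenvector of $\Omega$ for its least eigenvalue $\omega$. Complete it to an orthonormal basis such that $Re_1,\dots,Re_{r-1}$ are orthogonal. Put $u_k=Ue_k$. By (7),
$$q\Phi(R)\le\sum_k\big[\mathbb E\{\langle u_k,Ge_k\rangle-\tfrac12\|u_k\|^2\}+q\langle ae_k,be_k\rangle\big].$$
The term with $k=r$ is at most $m/2+q\sqrt\omega$.

For $k<r$, let $x=\|\mathbb Eu_k\|$, $y^2=\mathbb E\|u_k-\mathbb Eu_k\|^2$ and $\gamma_k^2=1-\|Re_k\|^2$. Let $v_k=Re_k/\|Re_k\|$, or $v_k=0$ if $Re_k=0$. The $k$th term is at most
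$$\sqrt m\,y+x\|MRe_k\|+\sqrt q\,\gamma_k(x+y)-\tfrac12(x^2+y^2)\le\tfrac12\{\|Mv_k\|^2+q+(\sqrt m+\sqrt q)^2\}.$$
Also $\sum_{k<r}\|Mv_k\|^2\le\sum_{k<r}\sigma_k^2$.

Comparing the two bounds on $\Phi$ and using the hypothesis, we find $\sqrt\omega\ge1+\sqrt{m/q}+\varepsilon/2-o(1)$. By Lemma 2, $\ell=\omega^{-1/2}+o(1)$. Lemma 3(iii) gives $\kappa<1$. ■

**Proof of Theorem 3.** The criteria for $Y_+$ and $Y$ differ by $O_P(\tau q)$ on the ball $\|U\|\le K_1\sqrt q$. Thus $(\hat A,\hat U)$ is an approximate solution for $Y$, and (5) holds. By concentration, $\hat U^T\hat U/q$ and $M^T\hat U/q$ are within $o_P(1)$ of $Q$ and $H$ evaluated at $\tilde R$.

The matrices $Y_+$ and $Y_-$ are independent. Given $\hat U$, the matrix $Y_-^T\hat U-VM^T\hat U$ has independent $N(0,(1+\tau^{-2})\hat U^T\hat U)$ rows. Hence
$$\hat U^TY_-Y_-^T\hat U=\hat U^TMM^T\hat U+q(1+\tau^{-2})\hat U^T\hat U+O_P(\tau^{-2}q^{3/2}).$$
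It follows that $\hat\Lambda^{-2}=\Omega+o_P(1)$, and Lemma 2 gives $\hat\Lambda-\Lambda_{\tilde R}\to0$. The two displayed relations follow from (5) and $\Lambda Q\Lambda=\Gamma$. ■

**Proof of Corollary 1.** Here $p=m$ is of order $q$. Let $W=M\tilde R+G$ and let $XB_0=\eta(W)$. Define
$$\hat s_i=X_i^T(Y\hat A-X\hat B),\qquad s_i=X_i^T\{W-XB_0(I-\Lambda)\}.$$
Each has norm at most $\lambda_i$, with equality when the corresponding fit selects variable $i$. By (5),
$$\sum_i\big(\|\hat B^i-B_0^i\|^2+\|\hat s_i-s_i\|^2\big)=o_P(p).$$
Fix $\varepsilon>0$. Apart from $o_P(p)$ indices, disagreement at $i$ therefore requires $\|B_0^i\|\le\varepsilon$ and $\lambda_i-\varepsilon\le\|s_i\|\le\lambda_i$.

Let $s_i'$ be the value of $s_i$ when variable $i$ is excluded from the reference fit. The fit with its $i$th row held fixed is Lipschitz in that row, so $\|s_i-s_i'\|\le K_1\|B_0^i\|$. Condition on $\tilde R$ and on the projection of $W$ on the other columns of $X$. Then $s_i'$ is Gaussian with covariance $v_iI$, where $1/K\le v_i\le K$. Its norm lies within $O(\varepsilon)$ of $\lambda_i$ with probability $O(\varepsilon)$. Letting $\varepsilon\to0$ proves (i).

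For (ii), Theorem 3 gives $\check B-C_*\hat A=(X^TX)^{-1}X^TG+o_P(\sqrt p)$. Row $i$ of the leading term is $N(0,\{(X^TX)^{-1}\}_{ii}I_r)$. Bound the coverage indicators above and below by Lipschitz functions. The remainder changes their averages by $o_P(1)$, and the averages have variance $O(1/p)$ by the Poincaré inequality. ■

## REFERENCES

"A convex Gaussian min-max theorem for matrix variables," arXiv:2612.44434.

"A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures," arXiv:2612.20278.

Benaych-Georges, F., & Nadakuditi, R. R. (2012), "The singular values and vectors of low rank perturbations of large rectangular random matrices," *Journal of Multivariate Analysis*, 111, 120–135.

Bolthausen, E. (2014), "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Communications in Mathematical Physics*, 325, 333–366.

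Boué, M., & Dupuis, P. (1998), "A variational representation for certain functionals of Brownian motion," *The Annals of Probability*, 26, 1641–1659.

Bunea, F., She, Y., & Wegkamp, M. H. (2012), "Joint variable and rank selection for parsimonious estimation of high-dimensional matrices," *The Annals of Statistics*, 40, 2359–2388.

Celentano, M. (2024), "Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy," *The Annals of Probability*, 52, 923–954.

Chen, L., & Huang, J. Z. (2012), "Sparse reduced-rank regression for simultaneous dimension reduction and variable selection," *Journal of the American Statistical Association*, 107, 1533–1545.

de Almeida, J. R. L., & Thouless, D. J. (1978), "Stability of the Sherrington–Kirkpatrick solution of a spin glass model," *Journal of Physics A*, 11, 983–990.

Gordon, Y. (1985), "Some inequalities for Gaussian processes and applications," *Israel Journal of Mathematics*, 50, 265–289.

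He, K., & Huang, J. Z. (2016), "Asymptotic properties of adaptive group Lasso for sparse reduced rank regression," arXiv:1609.06806.

Ma, Z., Ma, Z., & Sun, T. (2020), "Adaptive estimation in two-way sparse reduced-rank regression," *Statistica Sinica*, 30, 2179–2201.

Montanari, A., & Richard, E. (2016), "Non-negative principal component analysis: message passing algorithms and sharp asymptotics," *IEEE Transactions on Information Theory*, 62, 1458–1484.

Montanari, A., & Zhou, K. (2024), "Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?" arXiv:2406.02970.

Panchenko, D. (2007), "A note on Talagrand's positivity principle," *Electronic Communications in Probability*, 12, 401–410.

She, Y. (2017), "Selective factor extraction in high dimensions," *Biometrika*, 104, 97–110.

Stojnic, M. (2013), "Lifting/lowering Hopfield models ground state energies," arXiv:1306.3975.

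Talagrand, M. (1996), "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, 6, 587–600.

Tian, X., & Taylor, J. (2018), "Selective inference with a randomized response," *The Annals of Statistics*, 46, 679–710.

Toninelli, F. L. (2002), "About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean-field spin glass model," *Europhysics Letters*, 60, 764–767.

Vilucchio, M., Dandi, Y., Pirio Rossignol, M., Gerbelot, C., & Krzakala, F. (2025), "Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula," arXiv:2502.20003.
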